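\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Asynchronous Byzantine Agreement in Nearly-Quadratic Latency,\\ and a Nearly Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Byzantine agreement among $n$ asynchronous processes against an adversary that sees every state, schedules every message, and adaptively corrupts $f$ processes. The best known protocols have expected latency $\widetilde O(n^{12})$ at the optimal resilience $f<n/3$, and $\widetilde O(n^{5/2})$ for a small linear $f$ with exponential local computation. The known lower bounds are at most linear in $n$.

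We determine the number of asynchronous rounds needed for linear $f$, up to logarithmic factors. We give a protocol for every $f<n/3$ that never errs, uses polynomial computation, and has expected latency $O(n^2\log^2 n)$. We also show that every protocol has expected latency $\Omega(f^4/(n^2\log^2 n))$.

The protocol parallels an idea from fast robust mean estimation: evaluate a second moment test at the current guess for an unknown quantity, and argue that either outcome of the test is progress. The processes drive one random walk, and each coin is tested against its owner's guess for the position of the walk. Either the walk escapes, or we find a set of at most two processes that contains a corrupt one. For the lower bound, we show that scheduling alone delays the decision for a long time with exponentially small probability, and that adaptive corruptions can force this unlikely event.
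\end{abstract}

\section{Introduction}

\subsection{Background}

Each of $n$ processes holds a bit in $\{\pm1\}$, and they want to agree on one of these bits although some of them are controlled by an adversary. In an asynchronous network, no deterministic protocol tolerates even one crash~\cite{FLP}. Randomized protocols can tolerate $f$ corruptions exactly when $f<n/3$~\cite{BenOr,BT,Bracha}. We work in the classical model without cryptography or private channels.

\begin{definition}\label{def:model}
The processes communicate over authenticated point-to-point channels and have local coins. The \emph{adversary} sees all states and messages, but not future coins, and it orders all deliveries. At any moment it may corrupt a process, up to $f$ in total. It then controls that process and may discard its undelivered messages. A process is \emph{correct} if it is never corrupted. Messages between correct processes are eventually delivered.

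A protocol solves \emph{Byzantine agreement} if correct processes never decide differently, they only decide the input of some correct process, and they all decide with probability $1$.
\end{definition}

We count rounds as follows. After every process has taken its initial step, the first round begins. A round ends, and the next begins, as soon as there are $n-f$ correct processes whose messages sent before the round began have all reached their correct recipients. We call these processes \emph{prompt} in that round. The \emph{latency} is the number of rounds until all correct processes have decided. If messages between correct processes take at most one unit of time, then so does each round. Thus an upper bound on latency also bounds the usual asynchronous running time.

The protocols of Ben-Or~\cite{BenOr} and Bracha~\cite{Bracha} have exponential latency when $f=\Omega(n)$. Three decades passed before King and Saia~\cite{KS} obtained a polynomial bound, and Huang, Pettie and Zhu~\cite{HPZ} later did so with optimal resilience. Both works identify corrupt processes by running statistical tests on their coins. Their bounds are far from the nearly linear lower bound that holds already for crashes~\cite{Aspnes98,AC}. This leaves the following question.

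\begin{quote}
\emph{What is the latency of Byzantine agreement with linearly many corruptions? Is it polynomially larger than the bound for crashes, and does optimal resilience cost more?}
\end{quote}

\subsection{Our Results}

Our first result is a faster protocol with optimal resilience.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $f<n/3$, there is a Byzantine agreement protocol with expected latency $O(n^2\log^2n)$. The expected communication and local computation of the correct processes are polynomial in $n$.
\end{theorem}

For $n=3f+1$, the best previous bound we know of is $\widetilde O(n^{12})$~\cite{HPZ}. Theorem~\ref{thm:upper} also improves on the $\widetilde O(n^{5/2})$ bound of~\cite{KS}, which needs exponential local computation and a much smaller fraction of corruptions.

Our second result shows that the exponent $2$ is optimal. It places no limit on computation or message length. We assume only that a local step draws from a discrete distribution and sends finitely many messages.

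\begin{theorem}[Lower Bound]\label{thm:lower}
Let $R=\lfloor f^2/(3000\,n\ln n)\rfloor$. For every Byzantine agreement protocol that tolerates $f$ corruptions, there are inputs and an adversary for which the latency is at least $R^2$ with probability at least $1/2$.
\end{theorem}

Hence the optimal expected latency is $\widetilde\Theta(n^2)$ whenever $\Omega(n)\le f<n/3$. Two remarks on scope are in order. The adversary of Theorem~\ref{thm:lower} corrupts a process after seeing its coin and before its messages arrive, as Definition~\ref{def:model} permits. It also delays some correct processes for many rounds. The theorem therefore bounds the number of rounds, and we do not claim it for time measured in units of the longest delay.

\subsection{Related and Prior Work}

King and Saia~\cite{KS} repeatedly try to flip a common coin, and they blacklist processes whose contributions look biased. Their latency is $\widetilde O(n^{5/2})$ with exponential computation. With a polynomial time spectral test it is $O(n^3)$, for $f$ of order $10^{-9}n$. Huang, Pettie and Zhu~\cite{HPZ} test correlations between the coin sums of pairs of processes, and lower weights along a fractional matching. Their latency is $\widetilde O(n^4)$ when $f/n$ is bounded away from $1/3$, and $\widetilde O(n^{12})$ in general. Their work is the closest to ours, and we take from it the use of pairwise evidence and fractional matchings. Much faster protocols exist with private channels~\cite{CR} or against a non-adaptive adversary~\cite{KKKSS}.

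Several other ingredients of our protocol are classical: validated reliable broadcast~\cite{Bracha}, acknowledged writes~\cite{ABD,KS}, approximate agreement by averaging~\cite{DLPSW}, and consensus by a random walk with outward drift~\cite{AH,Aspnes93}.

For crash faults, Aspnes~\cite{Aspnes98} proved that $\Omega(f^2/\log^2f)$ coin flips are necessary. Attiya and Censor~\cite{AC} proved a tight bound of $\Theta(n^2)$ total steps in shared memory. These correspond to about $n$ rounds. Our valency argument builds on both papers, and Lemma~\ref{lem:hide} is a version of Aspnes's theorem on coin-flipping games. Lemma~\ref{lem:force} is in the spirit of Marton's coupling~\cite{Marton} and of the adaptive attacks in~\cite{EMM,HK}.

\subsection{Our Approach and Techniques}

Our protocol resembles the robust mean estimator of Cheng, Diakonikolas and Ge~\cite{CDG}. The natural test for outliers examines second moments around the true mean, which is unknown. They center the test at the current guess $\nu$ and give a win-win analysis: either the test yields a good answer despite the error in $\nu$, or its failure yields a certificate that makes progress. Our analysis of a random walk has a similar shape. In our setting a certificate is a single entry of a matrix, so we do not need their SDP solver.

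Suppose the processes add coins $\xi=\pm1$ to a shared tally $Z$, and decide on its sign once it is large. A coin increases $Z^2$ by $1+2\xi Z$. To keep the tally small, some process must therefore make its sum of $\xi Z$ very negative, which fair coins do not do. This would be an ideal test, but asynchronous processes do not know $Z$.

So each process publishes, with its coin, the votes it has seen. These determine its guess $\nu$ for the tally, and we write
\[
\xi Z=\xi\nu+\xi(Z-\nu).
\]
The first term can be checked by everyone, and it implicates a single process. The error $Z-\nu$ can be of order $n$ and is controlled by the adversary. However, it consists of votes concurrent with $\xi$, so the second term splits into statistics for pairs of processes. For two correct processes, the scheduler must settle whether two votes are concurrent before the later coin is flipped. Their statistic is therefore a martingale.

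This gives the win-win. If the tests pass, the second moment grows and the walk ends within $\widetilde O(n^3)$ votes (Lemma~\ref{lem:escape}). If a test fails, we get a set of at most two processes that contains a corrupt one (Lemma~\ref{lem:lucky}), and we lower their weights. The statistics are not reset when this happens. Every single coin counts as a sample, whereas the tests of~\cite{KS,HPZ} obtain one sample from each attempt at a common coin.

For the lower bound, take $f=\Omega(n)$. We show that a scheduler with no corruptions can let $\Omega(n/\log n)$ rounds pass and return to an undecided position with probability $n^{-O(1)}$. We then show that any event of probability $\pi$ can be forced with $O(\sqrt{n\ln(1/\pi)})$ expected corruptions, however many coins each process flips. The adversary can thus afford $\Omega(n/\log n)$ repetitions.

\subsection{Structure of This Paper}

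Section~\ref{sec:prelim} sets up the communication primitives. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and can be read independently.

\section{Preliminaries}\label{sec:prelim}

Assume $n\ge4$ and $n>3f$. Any two sets of $n-f$ processes share a correct process, and more than half of any such set is correct.

\paragraph{Posts.}
We use Bracha's reliable broadcast~\cite{Bracha}. The sender sends its value to all, and everyone echoes the first value received from the sender. A process sends \emph{ready} after $n-f$ matching echoes or $f+1$ matching readies, and delivers after $2f+1$ matching readies. Correct processes never deliver different values. If the sender is correct, they deliver only the value it sent.

Each process broadcasts a numbered sequence of \emph{posts} in this way. A post lists a prefix of every process's sequence. Its \emph{past} consists of the listed posts, the author's earlier posts, and their pasts. A process \emph{accepts} a post once it has delivered it, has accepted its past, and finds it \emph{legal}. Legality depends only on the post and its past. It includes that an author fills each role in the protocol at most once. A correct author lists everything it has accepted. Unless stated otherwise, we consider only posts accepted by some correct process. A post is \emph{public} once all correct processes have accepted it.

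\begin{fact}\label{fact:post}
(a) A post accepted by a correct process before round $r$ is public by the end of round $r+1$. (b) If $p$ is prompt in round $r$, then all posts that $p$ made before round $r$ are public by the end of round $r+2$.
\end{fact}
\begin{proof}
For (a), at least $f+1$ of the $2f+1$ readies come from processes prompt in round $r$. So all correct processes send ready by the end of round $r$, and deliver by the end of round $r+1$. The same holds for each post in the past. For (b), the value, the echoes and the readies take one round each, and (a) covers the listed posts.
\end{proof}

\paragraph{Averaging.}
Suppose each process may make one \emph{base} post carrying a vector; these form step $0$. For $s=1,\dots,S$, a post of step $s$ names $n-f$ posts of step $s-1$ in its past and carries their average. A correct process makes each such post as soon as its accepted posts allow. The posts of step $S$ are the \emph{outputs}.

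\begin{fact}\label{fact:avg}
Every output is a convex combination of the vectors of step $1$. In each coordinate, the range of the outputs is at most $2^{-S}$ times that of the base posts. Once all correct processes have made base posts, an output is public within $O(S)$ rounds.
\end{fact}
\begin{proof}
Two sets of $n-f$ posts of one step share more than half of their members, so each step halves the range. Each step takes at most three rounds by Fact~\ref{fact:post}(b).
\end{proof}

\paragraph{Martingales.}
If $\xi_1,\xi_2,\dots$ are fair signs and each $Y_s$ is determined before $\xi_s$ is flipped, then for any $\lambda>0$,
\begin{equation}\label{eq:exp}
\exp\Big(-\lambda\sum_{s\le t}\xi_sY_s-\frac{\lambda^2}{2}\sum_{s\le t}Y_s^2\Big)
\end{equation}
is a nonnegative supermartingale. By Ville's inequality, a nonnegative supermartingale that starts at $\delta$ ever reaches $1$ with probability at most $\delta$.

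\section{Agreement in Nearly-Quadratic Latency}\label{sec:upper}

Section~\ref{sec:alg} describes the protocol, and Section~\ref{sec:order} compares the guesses with a true tally. Sections~\ref{sec:pass} and~\ref{sec:fail} treat the two sides of the win-win. Section~\ref{sec:proofupper} combines them.

\subsection{Tests and Protocol Description}\label{sec:alg}

For a sufficiently large constant $c$, set
\[
L=\lceil c\ln n\rceil,\qquad \gamma=\frac1{1000\,n^2L},\qquad K=\frac2\gamma,\qquad \eta=\frac1{4n},\qquad S=\lceil\log_2(400K)\rceil.
\]
The protocol is a sequence of \emph{attempts}, each with its own posts. A process enters an attempt holding a bit, which for the first attempt is its input. It buffers messages of attempts that it has not entered. An attempt has four components.

\paragraph{Offsets.}
Each process posts its bit. A base post names $n-f$ of these bits and carries $2K$ times their majority, with ties going to $+1$. The outputs of averaging these base posts are the \emph{offsets}. Any two offsets differ by at most $1/100$.

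\paragraph{Votes.}
A \emph{vote} $b$ names an offset $z_b$ in its past and carries a coin $\xi_b\in\{\pm1\}$. Its \emph{view} $V_b$ is the set of votes in its past; we say that $b$ \emph{sees} them. Its \emph{guess} and its \emph{value} are
\[
\nu_b=z_b+\sum_{a\in V_b}x_a,\qquad x_b=\xi_b+\gamma\nu_b .
\]
The vote is \emph{final} if $|\nu_b|\ge K$, and \emph{ordinary} otherwise. Ordinary votes have $|x_b|\le3$. A vote is legal if it sees no final vote and, unless it is the author's first, its past contains acknowledgments of the author's previous vote from $n-f$ processes. An \emph{acknowledgment} is a post that names a vote in its past. A correct process fixes the past and the offset of its vote before flipping the coin.

\paragraph{Tests.}
Two distinct votes are \emph{concurrent} if neither sees the other. For a set $U$ of votes, let $m_i(U)$ be the number of votes of process $i$ in $U$. For $i\neq j$, let $c_{ij}(U)$ be the sum of $\xi_a\xi_b$ over concurrent votes $a$ of $i$ and $b$ of $j$ in $U$. An \emph{interval} is a set of consecutive votes of one process.

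Let $b$ be an ordinary vote of $i$. Put $U=V_b\cup\{b\}$, and let $U_i$ be the set of votes of $i$ in $U$. The tests of $b$ are
\begin{align}
\Big|\sum_{a\in I}\xi_a\Big|&\le\sqrt{2L|I|}&&\text{for each interval }I\subseteq U_i,\label{t:int}\\
\sum_{a\in U_i}\xi_a\nu_a&\ge-\frac\gamma4\sum_{a\in U_i}\nu_a^2-\frac{2L}\gamma,\label{t:guess}\\
c_{ij}(U)&\ge-\frac{m_i(U)+m_j(U)}{50n}-100nL^2&&\text{for each }j\ne i.\label{t:pair}
\end{align}
The vote raises the \emph{conflict} $\{i\}$ if \eqref{t:int} or \eqref{t:guess} fails. It raises the conflict $\{i,j\}$ if \eqref{t:pair} fails for $j$.

\paragraph{Reweighting.}
Reweighting proceeds in phases. The only \emph{checkpoint} of phase $0$ is the all-ones vector in $\mathbb R^n$. A \emph{reduction} of phase $k\ge1$ is a post that names a checkpoint $w$ of phase $k-1$. Its vector is obtained by going through the conflicts $e$ raised in its past in lexicographic order, each time subtracting the current $\min_{i\in e}w_i$ from the weights of the members of $e$. It is legal if the total weight drops by at least $\eta$. The checkpoints of phase $k$ are the outputs of averaging the reductions of phase $k$.

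A correct process posts a reduction for a phase as soon as its accepted posts allow. Process $i$ is \emph{retired at} $p$ once $p$ has accepted a checkpoint with $w_i<\eta$. Retirement lasts for the whole attempt.

\begin{algorithm}[h]
\caption{One attempt, at process $p$. All rules run concurrently.}
Post the current bit, and take part in computing offsets and in reweighting\;
On accepting an offset equal to $2Kv$ with $v\in\{\pm1\}$, \textbf{decide} $v$\;
Cast a first vote on accepting an offset, and a further vote on accepting $n-f$ acknowledgments of the previous one\;
Acknowledge an accepted ordinary vote as soon as its author is not retired at $p$ and each conflict it raises has a member retired at $p$\;
On accepting a final vote $b$, \textbf{leave} with the bit $\mathrm{sign}(\nu_b)$\;
If more than $2f$ processes are retired at $p$, \textbf{leave} with the bit $+1$\;
\end{algorithm}

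A process that leaves an attempt enters the next one. It makes no more posts in the old attempt, but it keeps serving its broadcasts and accepting its posts. It makes no posts at all in attempts that it enters after deciding. Until Section~\ref{sec:proofupper} we consider a single attempt.

\subsection{Accuracy of the Guesses}\label{sec:order}

We first arrange the votes in an order in which every view is almost a prefix. This order is used only in the analysis.

\begin{lemma}[Ordering the Votes]\label{lem:order}
The votes accepted up to any given moment can be ordered so that each vote $b$ sees only earlier votes and, for each process, sees all of that process's earlier votes except possibly the last two.
\end{lemma}
\begin{proof}
Let $\tau(b)$ be the first moment at which a correct process accepts $b$. Let $b^-$ be the previous vote of the same author, with $\tau(b^-)=-\infty$ if there is none.

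We claim that if $a^-$ exists and $\tau(a)\le\tau(e^-)$, then $e$ sees $a^-$. Some correct process $q$ has an acknowledgment of $a^-$ in the past of $a$ and an acknowledgment of $e^-$ in the past of $e$. It posted the first before $\tau(a)$ and the second after $\tau(e^-)$. So the first is in the past of the second, which proves the claim.

Let $\sigma(b)=\max\{\tau(e^-):e\in V_b\cup\{b\}\}$. Order the votes by $\sigma$, breaking ties by $\tau$. If $b$ sees $a$, then $\sigma(a)\le\sigma(b)$ and $\tau(a)<\tau(b)$, so $a$ is earlier. Now let $a_1,a_2,a_3$ be consecutive votes of one process, with $a_3$ earlier than $b$. Then $\tau(a_2)\le\sigma(a_3)\le\sigma(b)=\tau(e^-)$ for some $e\in V_b\cup\{b\}$. By the claim $e$ sees $a_1$, and hence so does $b$.
\end{proof}

Number the ordinary votes $1,2,\dots$ in this order. Fix any offset $Z_0$, and define the \emph{tally} $Z_t=Z_0+\sum_{s\le t}x_s$. If exactly $t$ ordinary votes are earlier than a vote $b$, then $b$ misses at most $2n$ of them. Therefore
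\begin{equation}\label{eq:close}
|\nu_b-Z_t|\le 6n+1/100\le7n .
\end{equation}

\begin{lemma}[Final Votes Agree]\label{lem:final}
The guesses of all final votes have the same sign.
\end{lemma}
\begin{proof}
Suppose by symmetry that the earliest final vote has guess at least $K$. The tally at that point is at least $K-7n\ge1/\gamma+7n$. While this bound holds, the next guess is at least $1/\gamma$ by \eqref{eq:close}, so the next value is nonnegative. Thus the tally never decreases again, and all later guesses are positive.
\end{proof}

\subsection{When the Tests Pass}\label{sec:pass}

This subsection is deterministic and applies to corrupt authors too. The acknowledgment rule keeps all statistics close to their thresholds.

\begin{lemma}[The Tests Nearly Hold]\label{lem:nearly}
Let $U$ be the first $t$ ordinary votes, and let $Q_t=\sum_{s\le t}\nu_s^2$. Then:
\begin{enumerate}
\item[(a)] $|\sum_{a\in I}\xi_a|\le2\sqrt{L|I|}$ for every interval $I\subseteq U$.
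\item[(b)] $\sum_{s\le t}\xi_s\nu_s\ge-\gamma Q_t/4-O(n^3L^2)$.
\item[(c)] $\sum_{i<j}c_{ij}(U)\ge-t/25-O(n^3L^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second-to-last vote of a process in $U$, if it exists, was acknowledged by $n-f$ processes. No correct process acknowledges a vote that raises a singleton conflict, so this vote passes \eqref{t:int} and \eqref{t:guess}. The last vote changes an interval sum by at most $1$, which gives (a) because $L\ge3$. It changes the left side of \eqref{t:guess} by at most $K$. Summing over the processes gives (b), since $n(2L/\gamma+K)=O(n^3L^2)$.

For (c), fix $i\ne j$ and let $m=m_i(U)+m_j(U)$. The votes of one process that are concurrent with a given vote of another form an interval, because those it sees form a prefix and those that see it form a suffix. So if $i$ or $j$ has at most one vote in $U$, then $|c_{ij}(U)|\le2\sqrt{Lm}$.

Otherwise, some correct process $q$ acknowledged the second-to-last votes in $U$ of both $i$ and $j$. These votes cannot both raise $\{i,j\}$. If they did, then at one moment $j$ but not $i$ would be retired at $q$, and at another moment $i$ but not $j$. So suppose that $b$, the second-to-last vote of $j$, passes \eqref{t:pair} for $i$.

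Consider a concurrent pair in $U$, with $a$ by $i$ and $e$ by $j$, that is not contained in $V_b\cup\{b\}$. If $e$ is one of the last three votes of $j$ in $U$, then for each such $e$ the votes $a$ form an interval. Otherwise $e$ precedes $b^-$ and $a\notin V_b$. Since $a$ does not see $e$, Lemma~\ref{lem:order} shows that $a$ is earlier than $b$. By the same lemma there are at most two such $a$, and for each the votes $e$ form an interval. Hence $c_{ij}(U)$ and $c_{ij}(V_b\cup\{b\})$ differ by at most five interval sums. In all cases,
\[
c_{ij}(U)\ge-\frac m{50n}-100nL^2-10\sqrt{Lm}\ge-\frac m{25n}-100nL^2-1250nL .
\]
The values of $m$ sum to at most $nt$ over all pairs, which gives (c).
\end{proof}

We now prove the first side of the win-win. Although a guess may be off by order $n$, the tests at the guesses force the second moment of the true tally to grow.

\begin{lemma}[Passing Tests $\Rightarrow$ Escape]\label{lem:escape}
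Every attempt has at most $N=O(n^3L^2)$ ordinary votes.
\end{lemma}
\begin{proof}
Let $H_s$ be the set of ordinary votes earlier than $s$ that $s$ does not see. Then $|H_s|\le2n$ and
\[
Z_{s-1}=\nu_s+(Z_0-z_s)+\sum_{a\in H_s}(\xi_a+\gamma\nu_a).
\]
Each concurrent pair in $U=\{1,\dots,t\}$ occurs exactly once as a pair $(a,s)$ with $a\in H_s$. Put $J_a=\{s\le t:a\in H_s\}$. Summing $Z_s^2-Z_{s-1}^2=x_s^2+2x_sZ_{s-1}$ over $s\le t$ gives
\begin{align*}
Z_t^2-Z_0^2={}&\sum_s x_s^2+2\gamma\sum_s\nu_sZ_{s-1}+2\sum_s\xi_s(Z_0-z_s)+2\gamma\sum_a\nu_a\sum_{s\in J_a}\xi_s\\
&+2\sum_s\xi_s\nu_s+2\sum_{i<j}c_{ij}(U).
\end{align*}
We bound the six terms from below.
\begin{itemize}
\item The first is at least $t/2-\gamma^2Q_t$, since $1=\xi_s^2\le2x_s^2+2\gamma^2\nu_s^2$.
\item By \eqref{eq:close}, $2\nu_sZ_{s-1}\ge2\nu_s^2-14n|\nu_s|\ge\frac74\nu_s^2-196n^2$. So the second is at least $\frac74\gamma Q_t-196\gamma n^2t$.
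\item The third is at least $-t/50$.
\item The votes of each process in $J_a$ form an interval. Lemma~\ref{lem:nearly}(a) and Cauchy--Schwarz give $|\sum_{s\in J_a}\xi_s|\le2\sqrt{nL|J_a|}$. Since $\sum_a|J_a|\le2nt$, the fourth is at least
\[
-\gamma\sum_a\big(\nu_a^2/4+16nL|J_a|\big)\ge-\gamma Q_t/4-32\gamma n^2Lt .
\]
\item By Lemma~\ref{lem:nearly}(b) and (c), the last two sum to at least $-\gamma Q_t/2-2t/25-O(n^3L^2)$.
\end{itemize}
Adding these bounds and using $\gamma n^2L=1/1000$, we get
\[
Z_t^2\ge t/4+\gamma Q_t/2-B,\qquad\text{where }B=O(n^3L^2).
\]
Suppose that $t\ge4B+400n^2$ and that vote $t+1$ exists. By \eqref{eq:close},
\[
K^2>\nu_{t+1}^2\ge Z_t^2/2-49n^2\ge1+\gamma Q_t/4 .
\]
Thus $Q_{t+1}\ge1+(1+\gamma/4)Q_t$, while $Q_t<4K^2/\gamma$. This can continue for only $O(\gamma^{-1}\log(1/\gamma))=O(n^3L^2)$ further votes.
\end{proof}

\subsection{When a Test Fails}\label{sec:fail}

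We turn to the other side of the win-win. Call an attempt \emph{lucky} if every conflict raised in it contains a corrupt process.

\begin{lemma}[Failed Test $\Rightarrow$ Corrupt Process]\label{lem:lucky}
For every $k$, the probability that none of the first $k$ attempts is lucky is at most $n^{-2k}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:escape}, a correct process casts at most $N+1$ votes in an attempt. We consider the following supermartingales of the form \eqref{eq:exp}. They run in the order in which coins are actually flipped, and each is frozen when a process that it involves is corrupted.
\begin{enumerate}
\item For each process, each interval $I$ among its first $N+1$ votes, and each sign, take $Y$ equal to that sign on $I$ and $\lambda=\sqrt{2L/|I|}$.
\item For each process, take $Y_b=\nu_b$ on its votes and $\lambda=\gamma/2$.
\item For $i\ne j$ and $l,l'\le N+1$, consider the first $l$ votes of $i$ and the first $l'$ votes of $j$. For such a vote $b$, let $Y_b$ be the sum of the coins of those votes in this collection that were cast by the other process before $b$ and are not seen by $b$. Take $\lambda=1/(100nL)$.
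\end{enumerate}
Suppose that none of them ever exceeds $e^L$. The first two families show that all votes of correct processes pass \eqref{t:int} and \eqref{t:guess}.

Now let $i$ and $j$ be correct, and let $U$ be a set tested in \eqref{t:pair}, containing $l$ votes of $i$ and $l'$ votes of $j$. A vote cannot see a vote cast after it, so $c_{ij}(U)=\sum_b\xi_bY_b$. Each $Y_b$ is an interval sum. The lengths of these intervals add up to the number of concurrent pairs, which is at most $2(l+l')$ by Lemma~\ref{lem:order}. Hence $\sum_bY_b^2\le4L(l+l')$, and
\[
-c_{ij}(U)\le\frac\lambda2\cdot4L(l+l')+\frac L\lambda=\frac{l+l'}{50n}+100nL^2 .
\]
So the attempt is lucky.

There are $O(n^2N^2)$ supermartingales per attempt. Add them, divide by $e^L$, and stop the result when it reaches $1$. For large $c$, this supermartingale starts at a value of at most $n^{-2}$. It reaches $1$ if the attempt is unlucky. Different attempts use disjoint coins, so the product over $k$ attempts is also a supermartingale. Ville's inequality completes the proof.
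\end{proof}

The processes may learn of conflicts in different orders, so they cannot simply remove conflicting pairs. The next lemma shows that averaging fractional removals has the same effect.

\begin{lemma}[Conflict $\Rightarrow$ Retirement]\label{lem:retire}
Reweighting has at most $4n^2$ phases, and it satisfies the following.
\begin{enumerate}
\item[(a)] In a lucky attempt, at most $f$ correct processes are ever retired at any correct process, in total.
\item[(b)] Suppose all correct processes are taking part in the attempt, and one of them has accepted a vote that raises a conflict $e$. Then within $O(\log^2n)$ rounds, either a correct process leaves, or some member of $e$ is retired at every correct process.
\end{enumerate}
\end{lemma}
\begin{proof}
Each phase lowers the largest total weight of a checkpoint by at least $\eta$, so there are at most $n/\eta=4n^2$ phases. Let $W_i^k$ be the largest weight of $i$ in a checkpoint of phase $k$. It is nonincreasing in $k$. By Fact~\ref{fact:avg}, every checkpoint of phase $k$ has $w_i\ge W_i^k-\eta/100$.

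For (a), reductions and averages preserve the inequality
\[
\sum_{i\text{ correct}}(1-w_i)\le\sum_{i\text{ corrupt}}(1-w_i),
\]
whose right side is at most $f$. In a checkpoint of the last phase, every process that is ever retired has weight below $2\eta$. So the number of such correct processes is at most $f/(1-2\eta)<f+1$.

For (b), the vote is public within $O(1)$ rounds. At that moment, let $k_0$ be the largest phase in which a correct process has posted a reduction, or $1$ if there is none. Suppose that no correct process leaves or retires a member of $e$. Then every accepted checkpoint gives each member of $e$ weight at least $\eta$, so it admits a legal reduction. By Facts~\ref{fact:post} and~\ref{fact:avg}, the phases $k_0,k_0+1,\dots$ produce public checkpoints in $O(\log n)$ rounds each.

For a phase $k>k_0$, let $\phi(w)$ be the average of $w_i/W_i^{k-1}$ over $i\in e$. Every reduction of this phase has $\phi\le1$. Reductions by correct processes have $\phi\le1/2$, because they set a member of $e$ to zero. More than half of any $n-f$ reductions are by correct processes, so all checkpoints of the phase have $\phi\le3/4$. Hence some $i\in e$ satisfies
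\[
W_i^k\le\tfrac34W_i^{k-1}+\eta/100\le\tfrac45W_i^{k-1}.
\]
This can happen only $O(\log n)$ times. So a correct process leaves or retires a member of $e$ within $O(\log^2n)$ rounds. By Fact~\ref{fact:post}(a), a retirement reaches all correct processes in $O(1)$ more rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} If all bits posted by correct processes in an attempt equal $v$, then every base post and every offset equals $2Kv$. Next suppose that some offset of an attempt equals $2Kv$. Then all its offsets are within $1/100$ of $2Kv$, so every vote with an empty view is final with sign $v$. No other vote is legal, and there are no conflicts or retirements. Every correct process that leaves the attempt therefore does so with the bit $v$. By induction, only $v$ can be decided in this attempt or a later one. This proves agreement and validity in every execution.

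\emph{Length of an attempt.} Count rounds from the moment when all correct processes have entered the attempt. If one of them decided before entering, then all decide within $O(1)$ rounds by Fact~\ref{fact:post}(a). So assume that all take part. By the same fact, once one correct process leaves, all leave within $O(1)$ rounds. It remains to count the rounds before the first one leaves.

Within $O(\log n)$ rounds, all correct processes cast a first vote. Call a round \emph{troubled} if at some moment in it there is an accepted conflict with no member retired at every correct process. By Lemma~\ref{lem:retire}(b), a troubled round is followed within $O(\log^2n)$ rounds by a departure or by a new process being retired at every correct process. So there are $O(n\log^2n)$ troubled rounds.

Consider six consecutive untroubled rounds. Let $p$ be prompt in the first, and not retired at any correct process by the end of the sixth. Its latest vote before these rounds is public by the end of the third. This vote is ordinary, since nobody has left, and each conflict it raises has a member retired at every correct process. So all correct processes acknowledge it. By the end of the sixth round, $p$ has accepted $n-f$ acknowledgments and cast a new vote.

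Correct processes cast at most $N+n$ votes in total. In a lucky attempt, Lemma~\ref{lem:retire}(a) gives at least $n-2f>n/3$ choices of $p$ in each such block of rounds. The attempt therefore lasts
\[
O(N/n+n\log^2n)=O(n^2\log^2n)
\]
rounds. In any attempt, once more than $2f$ processes are each retired at some correct process, everyone leaves within $O(1)$ rounds. Before that there is at least one choice of $p$, because $n-f>2f$. So every attempt lasts $O(N)$ rounds.

\emph{Latency.} In a lucky attempt at most $2f$ processes are retired. All correct processes thus leave on final votes, and they leave with the same bit by Lemma~\ref{lem:final}. They all decide within $O(\log n)$ rounds of entering the next attempt. By Lemma~\ref{lem:lucky}, the expected latency is
\[
O(n^2\log^2n)+O(N)\sum_{k\ge1}n^{-2k}=O(n^2\log^2n).
\]

\emph{Communication and computation.} Correct processes post in $O(1)$ attempts in expectation. In one attempt, a process can make only $O(N+n^2S)$ legal posts, each of $O(n\log n)$ bits. Broadcasts beyond these limits are ignored. Guesses and weights are computed locally from the posts, and they are rationals with polynomially many bits.
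\end{proof}

\section{A Nearly Matching Lower Bound}\label{sec:lower}

Fix a protocol. We may assume $R\ge1$, so $n\ge f\ge\sqrt{3000\,n\ln n}$. Let $g=\lfloor f/2\rfloor$ and $\delta=n^{-2}$. Sections~\ref{sec:game} and~\ref{sec:delay} study a scheduler that corrupts nobody. Corruptions enter in Section~\ref{sec:force}.

\subsection{The Scheduling Game}\label{sec:game}

After the initial steps, the execution proceeds in \emph{layers}. In a layer, the scheduler picks at most $g$ \emph{slow} senders. It then picks a \emph{pattern}, which is a set of pending messages that contains all pending messages of the other senders. Processes $1,\dots,n$ in turn receive their messages in the pattern, in a fixed order, and compute. The messages they send become pending.

This defines a tree of \emph{positions}. At a scheduler position the children are the finitely many patterns. At a chance position the children are the outcomes, of positive probability, of one process's computation.

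For $|F|\le g$, a strategy \emph{silences} $F$ if it always counts $F$ among the slow senders and delivers no message from $F$. Let $P_v^F(x)$ be the supremum, over such strategies starting at $x$, of the probability that a process outside $F$ decides or has decided $v$. We write $P_v$ when $F=\emptyset$, and $P_v^q$ when $F=\{q\}$. We will use four properties.
\begin{enumerate}
\item[(P1)] $P_+^F+P_-^F\ge1$. Indeed, the protocol must terminate if $F$ crashes and all other messages are delivered.
\item[(P2)] $P_v^{F'}\le P_v^F$ whenever $F\subseteq F'$.
\item[(P3)] $P_v^F$ does not depend on the states of the processes in $F$, or on the undelivered messages to or from them.
\item[(P4)] $P_v$ is the maximum over the children at a scheduler position, and their mean at a chance position.
\end{enumerate}
If $P_+$ and $P_-$ are both positive at $x$, then by agreement no process has decided at $x$. Call $x$ \emph{open} if both are at least $1/2$. Call $x$ \emph{null} if $\max_vP_v^q(x)\le1-\delta$ for some process $q$.

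\begin{lemma}[Reaching an Open Position]\label{lem:open}
Some initial position is open. From any position with $\min_vP_v\ge\delta/2$, the scheduler can reach an open position with probability at least $\delta/4$.
\end{lemma}
\begin{proof}
Suppose that $x$ and $y$ differ only in the state and outgoing messages of one process $q$, and that $P_-(x)<1/2\le P_-(y)$. Then $y$ is open, because
\[
P_+(y)\ge P_+^q(y)=P_+^q(x)\ge1-P_-^q(x)\ge1-P_-(x)>1/2 .
\]
For the first claim, change the inputs from all $+1$ to all $-1$, one at a time. Then $P_-$ goes from $0$ to $1$, so such a pair occurs.

For the second claim, assume that the position is not open, and by symmetry that $P_-<1/2$. Follow a strategy that produces the decision $-1$ with probability at least $\delta/4$. On this event $P_-$ reaches $1$. By (P4), it first becomes at least $1/2$ through the computation of a single process, which gives such a pair.
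\end{proof}

\subsection{Delaying the Decision Without Corruptions}\label{sec:delay}

We need a bound for the following game on a tree of depth at most $M$ whose leaves are labeled $\pm1$. Each internal node has a distribution over children, and one extra child $\bot$. The player sees a random child, and either moves to it or \emph{hides} it and moves to $\bot$.

\begin{lemma}[Hiding Coins]\label{lem:hide}
There are a label $v$ and a strategy that, with probability at least $1-\delta/4$, ends at a leaf labeled $v$ after hiding at most $6\sqrt{M\ln n}$ times.
\end{lemma}
\begin{proof}
Let $\lambda=\sqrt{2\ln(1/\delta)/M}$. Let $\alpha_v(x)$ be the minimum of $\E[e^{\lambda h}(\mathbf 1\{\text{label}\ne v\}+\delta^6)]$ over strategies starting at $x$, where $h$ is the number of hidings. Then $\alpha_v(x)=\E_y\min\{\alpha_v(y),e^\lambda\alpha_v(\bot)\}$ at an internal node.

We claim that $\alpha_+\alpha_-\le B_d:=2\delta^6e^{\lambda^2d}$ at nodes of height at most $d$. This holds at the leaves. For the inductive step, choose $A_v\ge\alpha_v(\bot)$ with $A_+A_-=B_{d-1}$, and put $u_v=\min\{\alpha_v(y)/A_v,e^\lambda\}$. We have $u_+u_-\le1$ and $(e^\lambda-u_+)(e^\lambda-u_-)\ge0$, so $u_++u_-\le2\cosh\lambda$. Therefore
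\[
\alpha_+(x)\alpha_-(x)\le B_{d-1}\,\E u_+\,\E u_-\le B_{d-1}\cosh^2\lambda\le B_d .
\]
So at the root, some $v$ has $\alpha_v\le\sqrt{B_M}=\sqrt2\,\delta^2$. Under the corresponding strategy, the label differs from $v$ with probability at most $\sqrt2\,\delta^2$. By Markov's inequality, the same bound holds for the probability that $h$ exceeds $6\ln(1/\delta)/\lambda=6\sqrt{M\ln n}$.
\end{proof}

\begin{lemma}[Null Position $\Rightarrow$ Long Delay]\label{lem:null}
From a null position, with probability at least $\delta/4$, the scheduler can make $R$ moves and reach a position with $\min_vP_v\ge\delta/2$.
\end{lemma}
\begin{proof}
Let $q$ witness that $x$ is null, and start with $F=\{q\}$. In each layer, deliver exactly the pending messages from outside $F$. Hiding a computation means adding its process to $F$. Stop after $R$ scheduler moves, so there are at most $M=nR$ chance positions. If $|F|\le g$ at the end, label the leaf with a $v$ such that $P_v^F\ge1/2$, which exists by (P1). Otherwise label it $+1$. By (P3), neither the rest of this game nor the labels depend on a hidden outcome.

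Apply Lemma~\ref{lem:hide}, noting that $1+6\sqrt{nR\ln n}\le g$. If the strategy would exceed its bound on hidings, silence only $q$ from then on. Let $y$ be the last position. For a fixed $v$, we get $P_v(y)\ge1/2$ with probability at least $1-\delta/4$.

Our strategy silences $q$, so $\E P_v^q(y)\le P_v^q(x)\le1-\delta$. Hence, with probability at least $\delta/2$, we have $P_v^q(y)\le1-\delta/2$, and then $P_{-v}(y)\ge\delta/2$. Both events occur with probability at least $\delta/4$.
\end{proof}

\begin{lemma}[From Open to Open]\label{lem:cycle}
From an open position, with probability at least $n^{-5}$, the scheduler can make at least $R$ moves and reach an open position.
\end{lemma}
\begin{proof}
Write $d_v=1-P_v$. We first show that if no child of a scheduler position $x$ is null, then some child has $d_v\le\max\{d_v(x),\delta\}$ for both $v$. Call a child \emph{$v$-good} if it satisfies this bound for $v$. By (P4) there are a $+$-good child and a $-$-good child. Join the first to the second by a path of patterns that changes one message at a time, passing through the pattern that delivers everything.

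Two adjacent children differ in a message to some process $q$, so they have the same values $P_v^q$ by (P3). They are not null, so for some $v$ both have $P_v\ge P_v^q>1-\delta$. Thus any two adjacent children are good for a common $v$. It follows that the last $+$-good child on the path is also $-$-good.

Now start at an open position. If it is not null, then $d_++d_-\le1/2+\delta$ there. At each scheduler position, move to a null child and stop if there is one. Otherwise move to the child found above. Stop in any case after $R$ moves. By (P4), the expectation of $d_++d_-$ at the end, taken just before the last move if that move is to a null child, is at most $1/2+\delta+2\delta R\le3/5$. So with probability at least $1/5$, this sum is at most $3/4$.

Thus, with probability at least $1/5$, we either are at a null position or have made $R$ moves and have $\min_vP_v\ge1/4$. In the first case apply Lemma~\ref{lem:null}. In both cases finish with Lemma~\ref{lem:open}. The overall probability is at least $\frac15(\delta/4)^2\ge n^{-5}$.
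\end{proof}

\subsection{Forcing an Unlikely Event}\label{sec:force}

The next lemma turns a small probability into a small number of corruptions. Its bound does not depend on the length of the execution.

\begin{lemma}[Forcing]\label{lem:force}
Fix the inputs and a deterministic scheduler that reaches a set $\mathcal T$ of positions with probability $\pi>0$. There is an adversary that reaches $\mathcal T$ with probability $1$ and corrupts at most $6\sqrt{n\ln(1/\pi)}$ processes in expectation. Corrupt processes follow the protocol, except that the adversary chooses their coins.
\end{lemma}
\begin{proof}
Stop the execution when it reaches $\mathcal T$. Let $P$ be its law, and let $Q$ be this law conditioned on reaching $\mathcal T$. For a position $x$ with $Q(x)>0$, let $M_i(x)$ be the product of the ratios $P(\text{outcome}\mid\text{history})/Q(\text{outcome}\mid\text{history})$ over the computations of process $i$ that lead to $x$. Let $M_i^*(x)\ge1$ be the maximum of $M_i$ along this path, and put $r_i=M_i/M_i^*$.

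We maintain that the path has law $Q$ and that, given the path to $x$, each process $i$ is independently uncorrupted with probability $r_i(x)$. Suppose that $i$ computes at $x$. If it is uncorrupted, it draws $y\sim P(\cdot\mid x)$. The adversary lets $y$ stand with probability $M_i^*(x)/M_i^*(y)$, taken to be $0$ if $Q(y\mid x)=0$. Otherwise it corrupts $i$ and discards the new messages. The probability of moving to $y$ with $i$ uncorrupted is
\[
r_i(x)\,P(y\mid x)\,\frac{M_i^*(x)}{M_i^*(y)}=Q(y\mid x)\,r_i(y).
\]
If $i$ is corrupt, now or from before, the adversary draws $y$ with probability proportional to $Q(y\mid x)(1-r_i(y))$. This step depends on the status of no other process, so the invariant is preserved.

From now on, expectations are under $Q$, and $M_i$ and $M_i^*$ denote final values. Let $h_i=1-\E\sqrt{M_i}$. Along the path, $M_i$ and $\sqrt{M_i}$ are nonnegative supermartingales, so $0\le h_i\le1$. Since $\prod_iM_i=\pi$ and $1-\sqrt m\le\frac12\ln(1/m)$, we have
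\[
\sum_ih_i\le\tfrac12\ln(1/\pi).
\]
For $u>0$, let $X$ be the value of $\sqrt{M_i}$ when it first reaches $1+u$, or its final value if it never does. Optional stopping gives $\E X^2\le1$ and $\E X\ge1-h_i$, so $\E(1-X)^2\le2h_i$. Hence $\Pr[\sqrt{M_i^*}\ge1+u]\le2h_i/u^2$. Integrating over $u$ gives $\E\sqrt{M_i^*}\le1+2\sqrt{2h_i}$. The probability that $i$ is corrupted is therefore
\[
\E\Big[1-\frac{M_i}{M_i^*}\Big]\le2\,\E\Big[\sqrt{M_i^*}-\sqrt{M_i}\Big]\le4\sqrt{2h_i}+2h_i\le8\sqrt{h_i}.
\]
By Cauchy--Schwarz, the sum over $i$ is at most $8\sqrt{(n/2)\ln(1/\pi)}\le6\sqrt{n\ln(1/\pi)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start at the open initial position of Lemma~\ref{lem:open}, and apply Lemma~\ref{lem:cycle} $R$ times. With probability $\pi\ge n^{-5R}$, the scheduler makes at least $R^2$ moves and no process has decided. By Lemma~\ref{lem:force}, this event can be forced with at most $6\sqrt{5nR\ln n}\le f/4$ expected corruptions. So with probability at least $1/2$, at most $f/2$ corruptions suffice. The adversary gives up if it needs more. After it succeeds or gives up, it corrupts nobody else and delivers all messages.

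In each layer, at least $n-g-f/2\ge n-f$ senders are correct and not slow. By induction on $j$, round $j$ ends no later than layer $j$. On success, $R^2-1$ layers are completed before any decision, so the latency is at least $R^2$.
\end{proof}

\section{Conclusions and Future Directions}

We showed that asynchronous Byzantine agreement against an adaptive full-information adversary takes $\widetilde\Theta(n^2)$ rounds for linearly many corruptions, up to the optimal resilience. The protocol rests on a second moment test evaluated at each process's own guess.

Several questions remain. Our bounds differ by a factor of $\log^4n$; which is closer to the truth? For $\sqrt n\ll f\ll n$, is the lower bound $\widetilde\Omega(f^4/n^2)$ attained? Does a quadratic lower bound hold for time measured in units of the longest delay? Finally, our protocol sends $\widetilde O(n^6)$ messages, and it would be useful to reduce this number.

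\end{document}
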